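# Conflict-Based Forgetting

Claude

*Autonomous unpublished manuscript*

**Tight Bounds on Tracking a Drifting Agent by Discounting Trust**

Wang and Singh define certainty so that it falls when evidence conflicts, and suggest discounting old evidence to cope with changing behavior. This paper determines what their definition is worth for that purpose, and how far it can be improved.

Alice observes independent binary outcomes from Bob, whose probability of success changes by at most a known $\delta$ per transaction. She stores one trust report, discounts it at a constant rate, and adds each new outcome as evidence. Her *overhead* is the long-run worst-case ratio of her mean squared error to the optimal rate at Bob's current probability. We prove that, as $\delta\to0$ and with the best discount rate, (1) every certainty measure that ignores conflict has overhead $\Omega(\delta^{-1/9})$, which is tight for Jøsang's; (2) Wang and Singh's measure has overhead $\Theta(\ln^{1/5}(1/\delta))$; and (3) a new measure, which has a closed-form inverse, has bounded overhead. Moreover, (4) near every fixed probability in $(0,1)$, the new measure's worst-case error is asymptotically within a factor $4/3$ of that of any method, even one that stores the whole history.

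Categories and Subject Descriptors: I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence—*Multiagent systems*

General Terms: Theory, Algorithms

Additional Key Words and Phrases: Certainty, discounting, drift, lower bounds

## 1. INTRODUCTION

Evidence about an agent goes stale. A seller in an online market changes suppliers, and a computational service gradually becomes overloaded. A trust model for such settings must decide how quickly to forget.

### 1.1 What is Certainty For?

Jøsang [1998] represents trust by weights for belief, disbelief, and uncertainty. His certainty depends only on the amount of evidence. Wang and Singh [2010] argue that it should also depend on how evenly the evidence is split. They define a measure with this property and support it with monotonicity theorems and experiments. They leave the mathematics of updating trust over time to future work.

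Many measures share those monotonicity properties, so comparing them requires a task. Tracking a changing agent provides one. When a report is discounted, the certainty measure determines how much evidence is lost. Each measure therefore induces a way of forgetting, whose error we can compare with the best possible.

### 1.2 Scope and Organization

We consider direct experience with one agent, independent binary outcomes, and a known bound on drift. The results concern slow drift and long histories.

Section 2 explains informally why conflict should govern forgetting. Section 3 gives the model and Section 4 the results. Section 5 relates them to earlier work, and Section 6 discusses what remains open. The appendix contains complete proofs.

## 2. MOTIVATING CONFLICT-BASED FORGETTING

Suppose Bob currently fails with probability $q\le1/2$, and Alice averages her last $t$ experiences with him. Her squared error is roughly $q/t$ from noise plus $\delta^2t^2$ from drift. A Bob who never fails now may have been failing a little earlier, which adds noise of order $\delta$. The best window therefore has length of order

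$$(q/\delta^2)^{1/3}+\delta^{-1/2}.$$

Alice should remember about $\delta^{-2/3}$ transactions with an erratic Bob, but only about $\delta^{-1/2}$ with a consistent one. No fixed window serves both.

Now suppose Alice discounts her report by $1-\delta$ at each step. She loses about $\delta$ in certainty, and her evidence settles where one more observation restores that loss. If her uncertainty is about $\sqrt{q/t}+1/t$, this happens when $\sqrt{q/t^3}+1/t^2\approx\delta$. The solution is the window above. Up to logarithms, Wang and Singh's uncertainty has this form.

This reasoning is only a guide, because Alice's memory and her estimate depend on each other. This paper makes the following contributions.

—Matching upper and lower bounds for this feedback process, valid all the way to unanimous evidence.

—The exact order of the overhead of Jøsang's measure and of Wang and Singh's.

—A closed-form measure that is optimal up to a constant factor.

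## 3. MODELING FORGETTING

### 3.1 Certainty Measures

We write evidence $\langle r,s\rangle$ as a total $t=r+s$ and a positive fraction $\alpha=r/t$. Its conflict is $q(\alpha)=\min(\alpha,1-\alpha)$.

DEFINITION 1. *A certainty measure is a continuous function $c(t,\alpha)$ on $[0,\infty)\times[0,1]$ that, for each $\alpha$, increases strictly in $t$ from $c(0,\alpha)=0$ toward the limit $1$. The corresponding trust report is $\langle b,d,u\rangle=\langle\alpha c,(1-\alpha)c,1-c\rangle$.*

Let $f$ be the probability density on $[0,1]$ proportional to $x^r(1-x)^s$. The measures of Jøsang and of Wang and Singh are

$$c_J=\frac t{t+1},\qquad c_{WS}=\frac12\int_0^1|f(x)-1|\,dx.$$

We introduce two others:

$$c_{SD}=1-\frac1{\int_0^1f(x)^2\,dx},\qquad c_*=\frac{2t}{2t+1+\sqrt{1+4\alpha(1-\alpha)t}}.$$

Wang and Singh choose the mean absolute deviation of $f$ from 1 in preference to its standard deviation $\sigma$. The measure $c_{SD}=\sigma^2/(1+\sigma^2)$ makes the opposite choice.

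The measure $c_*$ equals $c_J$ on unanimous evidence and decreases with conflict. Its odds $\omega=c_*/(1-c_*)$ satisfy $t=\omega+\alpha(1-\alpha)\omega^2$. Hence it increases with $t$, and a report is converted back to evidence by

$$t=\frac{b+d}u+\frac{bd}{u^2}.$$

### 3.2 From Discounting to Tracking

DEFINITION 2. *Let $0<\delta\le1/16$. A behavior is a sequence $p_1,p_2,\ldots$ in $[0,1]$ with $|p_{n+1}-p_n|\le\delta$. It produces independent outcomes $X_n\in\{0,1\}$ with means $p_n$. A tracker is any sequence of estimates $\hat p_n(X_1,\ldots,X_n)$, which may depend on $\delta$.*

Jøsang, and Wang and Singh, discount a witness's report by multiplying $b$ and $d$ by a common factor. We apply this operator, with factor $1-\eta$, to Alice's own report at each step.

DEFINITION 3. *Given $c$ and $\eta\in(0,1)$, define $D(t,\alpha)$ by $c(D(t,\alpha),\alpha)=(1-\eta)c(t,\alpha)$. The discounting tracker starts from $t_1=1$, $\alpha_1=X_1$, and sets*

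$$t_{n+1}=D(t_n,\alpha_n)+1,\qquad \alpha_{n+1}=\alpha_n+\frac{X_{n+1}-\alpha_n}{t_{n+1}}.$$

*Its estimate is $\hat p_n=\alpha_n$, that is, $b/(b+d)$.*

### 3.3 Overhead

An error of $0.01$ matters little for a seller who fails half the time, and a great deal for one who almost never fails. We accordingly measure error against a rate that depends on Bob's current probability.

DEFINITION 4. *Let $R(x)=(\delta q(x))^{2/3}+\delta$. The overhead of a tracker is*

$$\rho=\limsup_{n\to\infty}\ \sup_{\text{behaviors}}\frac{\mathbb E(\hat p_n-p_n)^2}{R(p_n)}.$$

*We write $\rho(c)$ for the infimum over $\eta$ of the overhead of the discounting tracker based on $c$.*

## 4. BOUNDS AND COMPUTATION

Asymptotic notation in this section refers to $\delta\to0$.

### 4.1 A Limit for All Trackers

No tracker can improve on $R$ by more than a constant factor, even if it is designed for one narrow range of probabilities.

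THEOREM 1. *For every tracker, every $n$, and every $x\in[0,1]$, some behavior has $|p_n-x|\le\sqrt{R(x)}$ and $\mathbb E(\hat p_n-p_n)^2\ge R(p_n)/512$.*

**Proof sketch:** A constant behavior cannot reliably be distinguished from one that has recently begun to drift. □

### 4.2 Ignoring Conflict

Call a tracker *linear* if each $\hat p_n$ is an affine function of the outcomes. Sliding windows and fixed forgetting factors are linear, with or without Laplace smoothing. So is every discounting tracker whose certainty ignores $\alpha$, because its $t_n$ is not random.

THEOREM 2. *Every linear tracker has overhead $\Omega(\delta^{-1/9})$. Moreover, $\rho(c)=\Theta(\delta^{-1/9})$ both for $c=c_J$ and for $c=t/(t+1+q(\alpha))$.*

**Proof sketch:** Accuracy near 0 forces the weights onto recent outcomes, which makes the estimate noisy at $1/2$. □

The second measure in Theorem 2 increases with evidence and decreases with conflict. Thus Wang and Singh's two monotonicity properties do not by themselves guarantee an improvement in order.

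### 4.3 Wang and Singh's Certainty

Their particular definition removes the polynomial loss. A logarithmic loss remains, whatever the discount rate.

THEOREM 3. *$\rho(c_{WS})=\Theta(\ln^{1/5}(1/\delta))$. This order is attained at $\eta=\delta\ln^{4/5}(1/\delta)$.*

**Proof sketch:** Let $L=\ln(1/\eta)$.

(1) The tracker retains about $(L/\eta)^{1/2}$ units of unanimous evidence and $(L/\eta^2)^{1/3}$ units of evenly split evidence (Lemmas 9 and 10).

(2) The first causes overhead $P=L\delta/\eta$ through lag. The second causes overhead $Q=(\eta/\delta)^{2/3}L^{-1/3}$ through noise (Lemma 8).

(3) We have $P^2Q^3=L$, so the best choice balances $P$ and $Q$. At that choice, no behavior costs more than $O(P+Q)$ (Lemma 7). □

### 4.4 Optimal Certainty

THEOREM 4. *With $\eta=\delta$, the discounting trackers based on $c_*$ and on $c_{SD}$ have overhead $\Theta(1)$.*

For $c_*$ we can make the constant explicit away from the endpoints. Define the error of a tracker near $x$ by

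$$\mathcal E(x)=\limsup_{n\to\infty}\ \sup\{\mathbb E(\hat p_n-p_n)^2:\text{ behaviors with }|p_n-x|\le\delta^{1/3}\}.$$

THEOREM 5. *Fix $x\in(0,1)$ and let $v=x(1-x)$. For all sufficiently small $\delta$, every tracker has $\mathcal E(x)\ge0.896(\delta v)^{2/3}$, whereas the discounting tracker based on $c_*$ with $\eta=\delta$ has $\mathcal E(x)\le1.191(\delta v)^{2/3}$. The ratio is less than $4/3$.*

**Proof sketch:** The evidence concentrates at $(v/(4\delta^2))^{1/3}$, the best exponential window for a tracker that is told $x$. The lower bound compares two opposite drifts. □

### 4.5 Algorithm and Complexity

Algorithm 1 stores two real numbers and uses a fixed number of arithmetic operations and one square root per outcome. It needs neither numerical integration nor binary search.

```
ω = 0; α = 0;
for each outcome X do
    ω = (1 − δ)ω;                          // discount the report
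    t = ω + α(1 − α)ω² + 1;                // convert, add one outcome
    α = α + (X − α)/t;
    ω = 2t/(1 + sqrt(1 + 4α(1 − α)t));     // convert back
    output α
```

Algorithm 1: Tracking with $c_*$.

## 5. LITERATURE

### 5.1 Literature on Trust and Time

Jøsang and Ismail [2002] age evidence by a fixed forgetting factor, as do Wang and Singh [2010] in their experiments. ElSalamouny *et al.* [2009] derive the estimation error of such decay when behavior follows a hidden Markov model. The fraction $\alpha$ obtained from a fixed factor is linear, so Theorem 2 applies to it.

Wang *et al.* [2011] are closest to our application. They extend Wang and Singh's model with a discount factor that adjusts to how well the history predicts new outcomes, and evaluate it on simulations and marketplace data. Their method needs no drift bound. We assume one and obtain matching error bounds.

Zouridaki *et al.* [2005] derive confidence from the standard deviation of a beta-distributed probability. The idea of tying uncertainty to a standard error, which $c_*$ shares, is thus already present in their work.

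### 5.2 Literature on Drift

The rate $R$ has clear precedents. The exponents $1/3$ and $1/2$ for noisy and noiseless learning under drift appear in Barve and Long [1997] and Long [1999]. Patschkowski and Rohde [2016] establish the analogous value-dependent rate for density estimation. Theorem 1 is a routine counterpart, included to justify Definition 4.

Han *et al.* [2024] select among past windows using empirical variances. They obtain a variance-dependent guarantee up to logarithmic factors, without knowing the drift. For known drift, Theorems 4 and 5 have no logarithmic loss and need only one trust report.

Forgetting factors that depend on the data go back at least to Fortescue *et al.* [1981]. Madani [2024] develops bounded-memory probability trackers with dynamic learning rates. Here the dependence is induced by the certainty measure, and we determine its cost.

### 5.3 Literature on Lower Bounds

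Our lower bounds for arbitrary trackers use Le Cam's two-point method [Tsybakov 2009]. Theorem 5 combines the one-dimensional subproblem idea of Donoho and Liu [1991] with the two-point normal risk of Casella and Strawderman [1981]. Donoho and Johnstone [1998] show that linear estimators can lose polynomial factors under uneven smoothness. In Theorem 2, the cause is uneven noise.

## 6. DISCUSSION

### 6.1 Conclusions

Sensitivity to conflict has a measurable value. In the model studied here, Wang and Singh's definition reduces the overhead from order $\delta^{-1/9}$ to order $\ln^{1/5}(1/\delta)$. No method can gain more than that remaining factor, and a closed-form measure gains it.

These separations grow slowly, and only Theorems 1 and 5 give explicit constants. We make no claim about the size of the gain on marketplace data.

### 6.2 Directions

First, it remains to determine how well a tracker of constant size can do when $\delta$ is unknown. Second, one could characterize all certainty measures with bounded overhead. Third, referrals introduce delayed and dependent evidence, which our analysis does not cover.

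## A. PROOFS OF THEOREMS AND AUXILIARY LEMMAS

We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors. A behavior specified up to some time is continued as a constant.

**Proof of Theorem 1.** By symmetry, let $x\le1/2$. Put $h=\frac14\max((\delta x)^{1/3},\sqrt\delta)$. Then $\delta\le h\le1/4$ and $R(x)/32\le h^2\le R(x)$.

Compare the constant behavior $x$ with $p_{n-k}=x+(h-\delta k)_+$. They differ at no more than $2h/\delta$ of the first $n$ steps. A step with difference $y$ contributes Kullback–Leibler divergence at most

$$\frac{y^2}{(x+y)(1-x-y)}\le\frac{4h^2}{x+h}.$$

The total is at most $8h^3/(\delta(x+h))\le1/2$. By Pinsker's inequality, the two distributions share at least half their mass. The two squared errors of any estimate sum to at least $h^2/2$. So one behavior has mean squared error at least $h^2/8\ge R(x)/256$.

Finally, $h\le\max(x,\sqrt\delta)$ gives $R(x+h)\le R(x)+(\delta h)^{2/3}\le2R(x)$. □

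### A.1 From Memory to Error

For a discounting tracker, $D$ increases with $t$ and $0\le D(t,\alpha)\le t$. Let $\ell(t,\alpha)=t-D(t,\alpha)$ be the evidence lost in one step.

DEFINITION 5. *Let $0<\theta\le1\le\Gamma$, $M(\alpha)=N(q(\alpha)+\theta)^{1/3}$, and $M_0=M(0)$. A discounting tracker has memory $(N,\theta)$ with slack $\Gamma$ if $M_0\ge\Gamma$ and, for all $\alpha$,*

$$\ell(t,\alpha)\le\tfrac12\ \text{ for }1\le t\le M(\alpha)/\Gamma,\qquad \ell(t,\alpha)\ge2\ \text{ for }t\ge\Gamma M(\alpha).$$

Lemmas 6–8 concern such a tracker, and their implied constants depend only on $\Gamma$. Note that $1\le M_0\le N$ and $M(\alpha)\le1.15N$. Put

$$\tau=M_0/\Gamma,\qquad P=\delta M_0^2,\qquad Q=\delta^{-2/3}/N.$$

At time $j$, the outcome $X_{j-k}$ has weight $w_k=\prod_{i=j-k}^{j-1}D(t_i,\alpha_i)/t_i$, for $0\le k<j$. Set $w_j=0$. The weights decrease from $w_0=1$, so

$$\langle F(m)\rangle_j=\sum_{m=1}^j(w_{m-1}-w_m)F(m)$$

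is an average over window lengths $m$. Let $A_j=\sum_kkw_k/t_j$ be the mean age of the evidence. Summation by parts gives, for every outcome sequence,

$$t_j=\langle m\rangle_j,\qquad t_j\alpha_j=\Big\langle\sum_{k<m}X_{j-k}\Big\rangle_j,\qquad t_j(2A_j+1)=\langle m^2\rangle_j.\tag{1}$$

Also,

$$A_1=0,\qquad A_{j+1}=(1-1/t_{j+1})(A_j+1).\tag{2}$$

LEMMA 6.

*(a) $t_j\le3\Gamma N$ and $A_j\le3\Gamma N$ for all $j$.*

*(b) For $1\le m<n$, we have $t_n\ge\min\big(m/2,\ \min_{n-m\le j<n}M(\alpha_j)/\Gamma\big)$. In particular, $t_n\ge\tau$ for $n\ge3N$.*

*(c) If the behavior moves by at most $\delta'\ge0$ per step, $j\ge3N$, and $0<\zeta<1$, then*

$$\Pr(|\alpha_j-p_j|>2\zeta+3\Gamma N\delta')\le3\zeta^{-2}e^{-2\zeta^3\tau}.$$

**Proof:** (a) The evidence rises by at most 1 per step, and falls whenever it exceeds $1.15\Gamma N$. The bound on $A_j$ follows from (2) by induction.

(b) If $t_j\le M(\alpha_j)/\Gamma$, then $t_{j+1}\ge t_j+1/2$. Otherwise $t_{j+1}\ge D(M(\alpha_j)/\Gamma,\alpha_j)+1\ge M(\alpha_j)/\Gamma$. Iterate these bounds.

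(c) Let $S_m=\sum_{k<m}(X_{j-k}-p_{j-k})$. By (1),

$$|\alpha_j-p_j|\le\langle|S_m|\rangle_j/t_j+\delta'A_j.$$

By Hoeffding's inequality, $|S_m|\le\zeta m$ for all $m>\zeta\tau$, except with probability at most $\sum_{m>\zeta\tau}2e^{-2\zeta^2m}\le3\zeta^{-2}e^{-2\zeta^3\tau}$. Outside that event, $|S_m|\le\zeta m+\zeta\tau$ for every $m$. Hence $\langle|S_m|\rangle_j\le2\zeta t_j$. □

The next lemma controls the feedback between memory and estimate. It bounds both by a single random variable that depends only on partial sums of the outcomes.

LEMMA 7. *If $\delta^{-1/2}\le M_0\le\theta/\delta$, then $\mathbb E(\alpha_n-p_n)^2\lesssim(P+Q)R(p_n)$ for every behavior and every $n\ge6N$.*

**Proof:** Definition 5 is unchanged if we exchange the two outcomes, so assume $x=p_n\le1/2$. Put

$$V=x+\theta,\qquad M=M(x),\qquad z=M/M_0\ge1,\qquad B=\sqrt{Mx}+\delta M^2.$$

Then $V=\theta z^3$. The hypothesis gives $\delta M^2\ge1$, $\delta M\le\theta z=V/z^2$, and $MV=M_0\theta z^4\ge z^4$. Consequently,

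$$1\le B\le2MV/z^2.\tag{3}$$

*Step 1: Partial sums.* Let $U_m=\sum_{k<m}(X_{n-k}-x)$ and

$$K=\max\Big(1,\ \max_{m\le n}\frac{|U_m|}{B(1+m/M)^2}\Big).$$

We have $|\mathbb EU_m|\le\delta m^2\le B(m/M)^2$. For $i\ge0$ and $m\le2^iM$, we have $\operatorname{Var}U_m\le mx+\delta m^2\le4^iB^2$. The fourth central moment is at most

$$3(\operatorname{Var}U_m)^2+\operatorname{Var}U_m\le4\cdot16^iB^4.$$

Apply Doob's $L^4$ inequality on $m\le M$ and on each range $2^{i-1}M<m\le2^iM$, where $(1+m/M)^8\ge256^{i-1}$. Summing gives $\mathbb EK^4\lesssim1$. Steps 2–4 hold for every outcome sequence.

*Step 2: Age.* Let $T=\max_{0\le k<n}(t_{n-k}-k/4)\ge1$ and $H_k=T+k/4$. Thus $t_{n-k}\le H_k$. Downward induction on $k$, using (2), gives $A_{n-k}\le2H_k$, because

$$(1-1/H_k)(2H_{k+1}+1)=(1-1/H_k)(2H_k+3/2)\le2H_k.$$

For $j=n-k$, (1) gives $t_j(\alpha_j-x)=\langle U_{k+m}-U_k\rangle_j$ and $\langle m^2\rangle_j\le5t_jH_k$. Hence

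$$t_j|\alpha_j-x|\lesssim KB\Big(1+\frac{k^2}{M^2}+\frac{t_jH_k}{M^2}\Big).\tag{4}$$

*Step 3: $T\lesssim\sqrt KM$.* We may assume $T>2$. Let the maximum defining $T$ occur at index $k-1$. Since $t_1=1$, we have $j=n-k\ge1$.

Now $t_{j+1}=H_k-1/4$ and $t_j\le H_k$. The loss at step $j$ is therefore at most $5/4$, which forces $t_j<\Gamma M(\alpha_j)$. Hence

$$t_j^4\le\Gamma^3N^3(t_jV+t_j|\alpha_j-x|).$$

Also $H_k>9/4$, so $t_j\ge H_k-5/4\ge4H_k/9$ and $k\le9t_j$. Put $y=t_j/M$. Using (4), $B\le2MV$, and $N^3V=M^3$, we obtain

$$y^4\lesssim y+K(1+y^2).$$

Thus $y\lesssim\sqrt K$, and $T\le H_k\lesssim\sqrt KM$.

*Step 4: $t_n\gtrsim M/K$.* For $j=n-k$ with $0\le k\le\lceil M\rceil$, (4) and Step 3 give

$$|\alpha_j-x|\lesssim KB\Big(\frac1{t_j}+\frac{\sqrt K}M\Big).\tag{5}$$

Here $j\ge3N$, so $t_j\ge\tau=M/(\Gamma z)$. By (3),

$$|\alpha_j-x|\lesssim V(K/z+K^{3/2}/z^2).$$

Choose $C=C(\Gamma)$ so that $z\ge CK$ implies $|\alpha_j-x|\le V/2$. In that case $M(\alpha_j)\ge M/2$ for all these $j$, and Lemma 6(b) gives $t_n\ge M/(2\Gamma)$. If instead $z<CK$, then $t_n\ge M/(\Gamma z)\gtrsim M/K$.

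*Step 5: Conclusion.* Taking $k=0$ in (5) gives $|\alpha_n-x|\lesssim K^2B/M$. By Step 1,

$$\mathbb E(\alpha_n-x)^2\lesssim x/M+\delta^2M^2.$$

The first term is at most $x^{2/3}/N\le QR(x)$. Since $\theta\ge\delta M_0\ge\sqrt\delta$, the second is $P\delta(1+x/\theta)^{2/3}\le PR(x)$. □

LEMMA 8.

*(a) $\rho\gtrsim\min(P,1/\delta)$.*

*(b) If $N\le M_0^2$, then $\rho\gtrsim Q$.*

*(c) The same measure with any larger discount rate has overhead $\gtrsim\delta^{-2/3}/N^2$.*

**Proof:** (a) Let $\mu=\lfloor\min(\tau,1/\delta)/2\rfloor$, so that $\min(P,1/\delta)\lesssim\delta\mu^2+1$. By Theorem 1, we may assume $\delta\mu^2\ge8$. Let the behavior equal $x=\delta\mu$ through time $n\ge3N$, and then fall to 0 in $\mu$ steps.

Let $\bar X_m$ be the mean of the $m$ outcomes ending at time $n$. These means form a reverse martingale, so Doob's maximal inequality gives

$$\Pr\Big(\min_{\mu\le m\le n}\bar X_m\le x/2\Big)\le\frac4{x\mu}\le\frac12.$$

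Lengths $m<\mu$ contribute at most $\mu\le t_n/2$ to $\langle m\rangle_n=t_n$. By (1), $\alpha_n\ge x/4$ with probability at least $1/2$. Moreover,

$$\alpha_{n+\mu}\ge(1-1/\tau)^\mu\alpha_n\ge\alpha_n/2.$$

Thus $\mathbb E\alpha_{n+\mu}^2\ge x^2/128$. Since $p_{n+\mu}=0$ and $R(0)=\delta$, we get $\rho\ge\delta\mu^2/128$.

(b) Take the constant behavior $1/2$ and let $e_n=\alpha_n-1/2$. Since $t_{n+1}$ is determined before $X_{n+1}$ is seen, Lemma 6(a) gives

$$\mathbb Ee_{n+1}^2\ge\mathbb E\big[(1-1/t_{n+1})^2e_n^2\big]+\frac1{36\Gamma^2N^2}.\tag{6}$$

As $R(1/2)\le2\delta^{2/3}$, this suffices when $N$ is bounded in terms of $\Gamma$.

Otherwise, let $n$ be large and apply Lemma 6(c) with $\zeta=1/8$ and $\delta'=0$. Except with probability $\pi\lesssim Ne^{-\tau/256}$, the last $\lceil N\rceil$ estimates up to time $n$ lie in $[1/4,3/4]$. When they do, Lemma 6(b) gives $t_{n+1}\ge N/(2\Gamma)$. Since $\tau\ge\sqrt N/\Gamma$, we have $\pi\le1/(72\Gamma^2N^2)$ for large $N$. Then (6) implies

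$$\mathbb Ee_{n+1}^2\ge(1-4\Gamma/N)\,\mathbb Ee_n^2+\frac1{72\Gamma^2N^2}.$$

Hence $\liminf_n\mathbb Ee_n^2\gtrsim1/N$.

(c) Increasing $\eta$ increases the loss. So $t_j\le3\Gamma N$ still holds, and (6) gives the claim. □

### A.2 From Certainty to Memory

LEMMA 9. *Let $\kappa=1$ for $c_{WS}$, and $\kappa=0$ for $c_{SD}$ and $c_*$. Each is a certainty measure, and there is a $t_0\ge3$ such that, uniformly for $t\ge t_0$ and $\alpha\in[0,1]$,*

$$\partial_tc\asymp G(t):=\sqrt{\frac{q(\alpha)\ln^\kappa t}{t^3}}+\frac{\ln^\kappa t}{t^2}.$$

**Proof:** All three functions are continuous and vanish at $t=0$. For $c_*$, differentiating $t=\omega+\alpha(1-\alpha)\omega^2$ gives

$$\partial_tc_*=\frac1{(1+\omega)^2S},\qquad S=\sqrt{1+4\alpha(1-\alpha)t},\qquad\omega=\frac{2t}{1+S}.\tag{7}$$

For $t\ge1$, we have $1+\omega\asymp t/S$. Thus $c_*\to1$ and $\partial_tc_*\asymp S/t^2\asymp G(t)$.

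*Level sets.* For the other two measures, assume $\alpha\le1/2$ by symmetry. Write $f=e^{-t\phi}/Z(t)$, where

$$\phi(x)=\alpha\ln\frac\alpha x+(1-\alpha)\ln\frac{1-\alpha}{1-x}$$

and $0\ln0=0$. Let $W(y)$ be the length of $\{x:\phi(x)\le y\}$. Because $\phi$ is strictly convex with minimum 0, $W$ is concave, continuous, and nondecreasing, with $W(0)=0$.

From $\phi'(x)=(x-\alpha)/(x(1-x))$, we obtain

$$\phi(\alpha\pm h)\ge\frac{h^2}{2(\alpha+h)},\qquad\phi(\alpha+h)\le\frac{4h^2}{\alpha+h}.$$

The first bound holds wherever the argument lies in $(0,1)$, and the second for $0<h\le1/4$. Hence $W(y)\asymp\sqrt{\alpha y}+y$ for $0<y\le1$. In particular, there is an absolute $C$ with $W(Cy)\ge2W(y)$ for $y\le1/C$. Concavity then gives $W'(y)\asymp W(y)/y$ in that range.

Next, $Z(t)=\int_0^\infty e^{-z}W(z/t)\,dz$. Monotonicity and Jensen's inequality give $W(1/t)/e\le Z(t)\le W(1/t)$. Concavity of $W$ also shows that $tZ(t)$ is nondecreasing. Therefore

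$$0\le\bar\phi(t):=\int\phi f=-Z'(t)/Z(t)\le1/t.$$

*The measure $c_{WS}$.* We have $f>1$ exactly when $\phi<y_0:=t^{-1}\ln(1/Z)$. Since $1/t\lesssim Z\lesssim t^{-1/2}$, we have $y_0\asymp(\ln t)/t$ for large $t$. Differentiate $c_{WS}=\int(f-1)_+$, using $\partial_tf=(\bar\phi-\phi)f$:

$$\partial_tc_{WS}=\int_{\phi<y_0}(\bar\phi-\phi)f=\int_{\phi>y_0}(\phi-\bar\phi)f.$$

For $t>0$, both regions have positive length and at least one integrand is positive throughout its region. So the derivative is positive. The last integral equals

$$\frac1t\int_0^\infty(y_0+z/t-\bar\phi)\,e^{-z}\,W'(y_0+z/t)\,dz.$$

For large $t$, we have $2/t\le y_0\le1/(2C)$. Since $W'$ is nonincreasing, the expression is $\lesssim y_0W'(y_0)/t$. Restricting to $z\le1$ shows that it is $\gtrsim y_0W'(2y_0)/t$. Thus

$$\partial_tc_{WS}\asymp W(y_0)/t\asymp G(t).$$

Also, $1-c_{WS}=\int_0^\infty e^{-z}W(y_0+z/t)\,dz\le W(y_0+1/t)\to0$.

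*The measure $c_{SD}$.* Here $u=Z(t)^2/Z(2t)\asymp W(1/t)\to0$, and

$$\partial_tc_{SD}=2u\,(\bar\phi(t)-\bar\phi(2t)).$$

The quantity $-\bar\phi'(t)$ is the variance of $\phi$ under $f$, so this derivative is positive. Under $f$, the variable $t\phi$ has density $e^{-z}W'(z/t)/(tZ)$, which is $\gtrsim1$ on $[1,2]$ for large $t$. Hence $-\bar\phi'(t)\gtrsim t^{-2}$. Together with $\bar\phi\le1/t$, this gives $\bar\phi(t)-\bar\phi(2t)\asymp1/t$. Thus $\partial_tc_{SD}\asymp W(1/t)/t\asymp G(t)$. □

LEMMA 10. *For each measure in Lemma 9, there are constants $\Gamma$ and $\eta_0>0$ such that, for $\eta\le\eta_0$ and $L=\ln^\kappa(1/\eta)$, the tracker has memory*

$$N=(L/\eta^2)^{1/3},\qquad\theta=\sqrt{L\eta}$$

*with slack $\Gamma$. Here $M_0=\sqrt{L/\eta}$ and $N\le M_0^2$.*

**Proof:** Fix $\alpha$, and abbreviate $q=q(\alpha)$ and $M=M(\alpha)$. For small $\eta$, we have $M\ge t_0$ and $\ln M\asymp\ln(1/\eta)$. Hence

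$$G(M)\asymp\eta\Big[\Big(\frac q{q+\theta}\Big)^{1/2}+\Big(\frac\theta{q+\theta}\Big)^{2/3}\Big]\asymp\eta.$$

The function $tG(t)$ decreases for $t\ge3$. For $\Gamma\ge2$, it follows that $\partial_tc\gtrsim\Gamma\eta$ on $[t_0,M/\Gamma]$ and $\partial_tc\lesssim\eta/\Gamma$ on $[\Gamma M/2,\infty)$, with constants independent of $\Gamma$.

By compactness, $\min_\alpha c(1,\alpha)>0$. We can therefore choose $\Gamma$ so that

$$c(t)-c(t-\tfrac12)\ge\eta c(t)\quad\text{for }t_0+\tfrac12\le t\le M/\Gamma,$$

$$c(t)-c(t-2)\le\eta c(t)\quad\text{for }t\ge\Gamma M.$$

These inequalities say that $\ell\le1/2$ and $\ell\ge2$, respectively.

On $1\le t\le t_0+1/2$, compactness bounds $c(t)-c(t-1/2)$ below by a positive constant, uniformly in $\alpha$. Take $\eta_0$ below this constant and small enough that $\theta\le1$ and $M_0\ge\Gamma$. □

### A.3 The Remaining Theorems

**Proof of Theorem 2.** Fix $n$, and write $\hat p_n=\beta+\sum_{k<n}a_kX_{n-k}$. Let $\rho_n$ be the supremum in Definition 4 at time $n$, and put $\epsilon=\sqrt{\rho_n\delta}$. Theorem 1 gives $\epsilon>0$. If $\epsilon>1/4$, then $\rho_n>1/(16\delta)$ and we are done. Otherwise let $h=4\epsilon\le1$.

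The bias has magnitude at most $\epsilon$ at the constant behaviors 0 and 1. Being affine, it obeys the same bound at the constant behavior $h$. It also obeys this bound at $p_{n-k}=\min(\delta k,h)$, because there $p_n=0$. Subtracting the two expected estimates gives

$$\sum_ka_k(h-\delta k)_+\ge h/2.$$

By Cauchy–Schwarz, $\sum_ka_k^2\ge1/(4(h/\delta+1))$. At the constant behavior $1/2$, the variance is $\frac14\sum_ka_k^2\le2\rho_n\delta^{2/3}$. Thus

$$32\rho_n\delta^{2/3}\big(4\sqrt{\rho_n/\delta}+1\big)\ge1,$$

which implies $\rho_n\gtrsim\delta^{-1/9}$.

Both named measures have the form $t/(t+a(\alpha))$ with $1\le a\le3/2$. Their loss is

$$\ell=\frac{\eta t(t+a)}{a+\eta t}.$$

For $t\ge1$, this lies between $\eta t^2/(3/2+\eta t)$ and $2\eta t^2$. So for $\eta\le1/9$, the tracker has memory $(\eta^{-1/2},1)$ with slack 3.

Choosing $N=\delta^{-5/9}$ gives $P=Q=\delta^{-1/9}$, and Lemma 7 supplies the upper bound. For every $\eta\le1/9$, we have $PQ^2=\delta^{-1/3}$, so Lemma 8(a,b) supplies the lower bound. Lemma 8(c) covers $\eta>1/9$. □

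**Proof of Theorem 3.** Let $\lambda=\ln(1/\delta)$. For $\eta\le\eta_0$, Lemma 10 gives

$$P=L\delta/\eta,\qquad Q=(\eta/\delta)^{2/3}L^{-1/3},\qquad P^2Q^3=L.$$

The hypothesis of Lemma 7 becomes $\delta\le\eta\le L\delta$. For small $\delta$, it holds at $\eta=\delta\lambda^{4/5}$, where $L\sim\lambda$ and $P\asymp Q\asymp\lambda^{1/5}$. This proves the upper bound.

For the lower bound, apply Lemma 8 in three ranges.

—If $\eta\le\sqrt\delta$, then $L\ge\lambda/2$, so $\rho\gtrsim\min(L^{1/5},1/\delta)\gtrsim\lambda^{1/5}$.

—If $\sqrt\delta<\eta\le\eta_0$, then $\rho\gtrsim Q\ge(\delta\lambda)^{-1/3}$.

—If $\eta>\eta_0$, then part (c), applied at $\eta_0$, gives $\rho\gtrsim\delta^{-2/3}$. □

**Proof of Theorem 4.** With $L=1$ and $\eta=\delta$, Lemma 10 gives $M_0=\theta/\delta=\delta^{-1/2}$ and $P=Q=1$. Apply Lemma 7 and Theorem 1. □

**Proof of Theorem 5.** Constants in this proof may depend on $x$.

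*Upper bound.* Let $t_*=(v/(4\delta^2))^{1/3}$. By (7), $c_*$ is concave in $t$. The equation $c_*(t)-c_*(t-\ell)=\delta c_*(t)$ therefore shows that $\ell$ increases with $t$ and that $\ell\le\delta/\partial_tc_*(t)$.

Also by (7), $\partial_tc_*\sim\sqrt{\alpha(1-\alpha)}/(2t^{3/2})$ as $t\to\infty$, uniformly for $\alpha$ near $x$. Thus, for fixed $a>0$, the loss at $at_*$ stays bounded as $\delta\to0$, and

$$\ell(at_*,\alpha)\to a^{3/2}\sqrt{\frac v{\alpha(1-\alpha)}}$$

uniformly for $\alpha$ near $x$.

Fix $\epsilon\in(0,1/2)$ and let $I=[(1-\epsilon)t_*,(1+\epsilon)t_*]$. There is a $\zeta\in(0,1)$ such that, for $|\alpha-x|\le3\zeta$ and small $\delta$,

$$\ell\le1-\epsilon\ \text{ for }t\le\min I,\qquad\ell\ge1+\epsilon\ \text{ for }t\ge\max I.$$

Because $D$ is increasing, such an update maps $I$ into itself. Any other $t$ either enters $I$ or moves at least $\epsilon$ closer to it.

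Let $J=\lceil\delta^{-3/4}\rceil$, let $n\ge2J+6N$, and suppose $|p_n-x|\le\delta^{1/3}$. For $n-2J\le j\le n$, we have $p_j=x+o(1)$. Apply Lemma 6(c) with $N=\delta^{-2/3}$ and $\tau\asymp\delta^{-1/2}$. It shows that $|\alpha_j-x|\le3\zeta$ for all these $j$, outside an event whose probability is smaller than every power of $\delta$. Since $t_j\le3\Gamma N=o(J)$, it follows that $t_j\in I$ for $n-J\le j\le n$ outside that event.

Write $g=1/t_*$, $g_j=1/t_j$, $e_j=\alpha_j-p_j$, $\xi_j=X_j-p_j$, and $\Delta_j=p_j-p_{j-1}$. Then

$$e_j=(1-g)e_{j-1}+\big[g\xi_j-(1-g)\Delta_j\big]+(g_j-g)\xi_j-(g_j-g)(e_{j-1}-\Delta_j).$$

Unroll this recursion over the last $J$ steps. There $|g_j-g|\le2\epsilon g$ outside the exceptional event. All terms are bounded, so that event contributes negligibly. The resulting four parts of $e_n$ are as follows.

—The initial term has magnitude at most $(1-g)^J$, which is smaller than every power of $\delta$.

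—The weighted sum of the bracketed terms has second moment at most

$$(1+o(1))\frac{gv}2+\frac{\delta^2}{g^2}=(3+o(1))(\delta v/4)^{2/3}.$$

—The terms $(g_j-g)\xi_j$ are martingale differences. Their weighted sum has $L^2$ norm $O(\epsilon\sqrt g)=O(\epsilon\delta^{1/3})$.

—Lemma 7 gives $\|e_{j-1}\|_2=O(\delta^{1/3})$. By the triangle inequality, the last weighted sum also has $L^2$ norm $O(\epsilon\delta^{1/3})$.

These bounds are uniform in $n$ and in the behavior. Letting $\delta\to0$ and then $\epsilon\to0$ gives the constant $3\cdot4^{-2/3}<1.191$.

*Lower bound.* Let $s=0.9$, $h=(3s\delta v)^{1/3}<\delta^{1/3}$, and $y_k=(h-\delta k)_+$. For small $\delta$ and $n\ge h/\delta$, consider the behaviors $p_{n-k}=x\pm y_k$. Let $\mathbb P_\pm$ be the distributions of their first $n$ outcomes, and let $\Lambda=\ln(\mathbb P_+/\mathbb P_-)$.

Minimize over the estimate separately for each outcome sequence. The average of the two mean squared errors is then at least

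$$2h^2\sum\frac{\mathbb P_+\mathbb P_-}{\mathbb P_++\mathbb P_-}=h^2\,\mathbb E_+\frac2{1+e^\Lambda}.$$

This quantity does not depend on $n$.

Under $\mathbb P_+$, $\Lambda$ is a sum of independent terms of size $O(h)$. Uniformly in $k$, they have means $(2+o(1))y_k^2/v$ and variances $(4+o(1))y_k^2/v$. Since $\sum_ky_k^2/v\to s$, Lindeberg's theorem shows that $\Lambda$ converges in distribution to $2s+2\sqrt sY$, where $Y$ is standard normal. Shifting the normal density and using $\cosh y\le e^{y^2/2}$ gives

$$\mathbb E_+\frac2{1+e^\Lambda}\to e^{-s/2}\,\mathbb E\frac1{\cosh(\sqrt sY)}\ge\frac{e^{-s/2}}{\sqrt{1+s}}.$$

Multiplying by $h^2$ gives the constant $2.7^{2/3}e^{-0.45}/\sqrt{1.9}>0.896$. □
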